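# Polynomial-Time Learning of Multi-Index Models via a Black-Box Cavity Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a multi-index model from a number of samples proportional to the dimension. Approximate message passing (AMP) is conjectured to be the most accurate polynomial-time method for this task, but the evidence concerns restricted classes of algorithms. We prove an unconditional result about all algorithms. Any estimator can be improved, using the same data and polynomially many black-box calls, until its overlap with the signals is close to a fixed point of the matrix-valued state evolution of AMP. Consequently, the best test error attainable in polynomial time equals the state evolution prediction at one of these fixed points.

The result holds for any fixed number of signals, any prior with a nonsingular second moment, any regular noisy output channel, and any i.i.d. design with zero mean and unit variance. It also amplifies hardness. In a hard phase with a single barrier, an arbitrarily small constant improvement over AMP gives an efficient algorithm that is statistically optimal with slightly more samples. At small sampling ratios, for every such channel, it gives nearly exact recovery of a linear combination of the signals from the same samples.

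**Keywords:** Multi-Index Models, Approximate Message Passing, Statistical-Computational Gaps, Hardness Amplification, Cavity Method

## 1. Introduction

We consider supervised learning when each label depends on the features through $L$ unknown directions. Let $B\in\mathbb R^{p\times L}$ be a signal matrix with i.i.d. rows. The data $D=(X,y)$ consist of $n$ feature vectors $x_i\in\mathbb R^p$, which form the rows of $X$, and labels

$$y_i\sim \kappa(\cdot\mid z_i),\qquad z_i=B^\top x_i/\sqrt p,\qquad i\in[n]. \tag{1}$$

Here $\kappa$ is an output channel, $L$ is fixed, and $n/p\to\delta\in(0,\infty)$. The task is to estimate $B$ or to predict a new label. We ask how accurately this can be done in polynomial time.

### 1.1 Examples

For $L=1$, model (1) includes noisy compressed sensing, logistic regression and noisy phase retrieval. For $L>1$, it includes the following models, each with additive Gaussian noise:

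- mixed linear regression, which reports a randomly chosen coordinate of $z_i$;
- max-affine regression, which reports the largest coordinate after adding fixed intercepts;
- softmax mixtures of linear experts;
- two-layer ReLU networks with $L$ hidden units and fixed output weights.

### 1.2 Approximate Message Passing

AMP algorithms (Donoho et al., 2009; Rangan, 2011) are iterative methods whose accuracy is tracked by a deterministic recursion called state evolution (Bayati and Montanari, 2011; Javanmard and Montanari, 2013). For model (1) with Bayes-optimal denoisers, the recursion has the form $Q\mapsto F_\delta(Q)$, where $Q$ is an $L\times L$ overlap matrix (Aubin et al., 2018; Tan and Venkataramanan, 2023).

When $F_\delta$ has several fixed points, AMP can stop short of the statistically optimal accuracy. This regime is called the hard phase. A long-standing conjecture says that, for noisy models, no polynomial-time algorithm does better than suitably initialized AMP; see Gamarnik et al. (2022).

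A proof of the conjecture would require superpolynomial complexity lower bounds. The following question does not, and to our knowledge it has been open for model (1), even for $L=1$.

> Is the optimal polynomial-time error governed by state evolution at all? Or could the best efficient algorithm improve slightly on AMP, and stop at an error unrelated to the fixed points?

### 1.3 Main Contributions

We show that the optimal polynomial-time error is always a fixed-point value.

Theorem 1 gives a reduction that improves any estimator until its overlap is near a fixed point of $F_\delta$. It uses no additional samples and assumes nothing about the stability, degree or structure of the estimator. It depends on the prior and the channel only through finitely many constants.

Theorem 2 treats arbitrary predictors, including improper ones. For every $\delta$, every bounded loss on finitely many predictions, and every confidence level, the optimal polynomial-time test error is the state evolution value at a fixed point.

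Theorem 3 shows that a small improvement over AMP implies a large one. It therefore derives the exact optimality of AMP from a qualitative assumption, such as the hardness of nearly exact recovery.

We do not determine which fixed point is the polynomial-time optimum, so we do not prove the AMP conjecture itself. The exponent of the running time depends on the desired accuracy, and the reduction is not meant to be practical.

**Technical ideas.** We represent an estimator by a subspace of bounded dimension, which avoids any choice of signs or labels for the signals. A second subspace tracks the unobserved scores of the samples.

For each row and column of the data, we resample that row or column and observe how the estimator responds. This yields a small subspace containing essentially every signal direction that the estimator uses there. Conditioning on that subspace produces the denoisers of state evolution.

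If the estimator does worse than these denoisers, they improve it. If it does better, its responses reveal useful directions that it had not output. Either way a bounded potential increases, so after boundedly many rounds the fixed-point equations hold approximately.

### 1.4 Other Related Work

**Restricted algorithms.** AMP is optimal among first-order methods with a bounded number of iterations (Celentano et al., 2020). In rank-one matrix estimation it is optimal among polynomials of constant degree (Montanari and Wein, 2022). Growing degrees are treated by Li (2026), and degree $o(n)$, under a stability condition, by Fu et al. (2026). These results identify the optimum within a class. Ours restricts the possible optima over all efficient algorithms.

**Statistical limits.** For $L=1$, the Bayes error is given by a fixed point (Barbier et al., 2019), and Aubin et al. (2018) study $L>1$. Such results, including those proved by the cavity method (Mézard et al., 1987; Lelarge and Miolane, 2019), use identities satisfied by the posterior distribution. An arbitrary algorithm need not satisfy these identities.

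**Hardness amplification.** The closest results in purpose concern testing for a planted clique. Hirahara and Shimizu (2024) amplify its hardness by self-reductions. Nagda and Raghavendra (2025) use vertex resampling to derive the optimal distinguishing advantage from the planted clique hypothesis.

**Borrowed tools.** Finding the relevant directions of a black-box function from gradients appears in De et al. (2019) and Diakonikolas et al. (2024). Our potential argument follows weak regularity lemmas (Frieze and Kannan, 1999; Trevisan et al., 2009). We also use Le Cam's likelihood expansion (van der Vaart, 1998, Chapter 7) and the product approximation of McLeish (1974).

## 2. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $P_E$ for the projection onto a subspace $E$. The largest norm of a row of $A$ is $\mathrm{row}(A)$. We set $[0,\Gamma]=\{\Theta:0\preceq\Theta\preceq\Gamma\}$. The projection of $v$ onto the ball of radius $M$ is $[v]_M$, and this operation acts row-wise on matrices.

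If $T=O(T^\top T)^{1/2}$ is a polar decomposition, put $\mathrm{nor}_\Gamma(T)=O\Gamma^{1/2}$. This matrix has Gram matrix $\Gamma$, and

$$\|\mathrm{nor}_\Gamma(T)-T/\sqrt p\|=\|\Gamma^{1/2}-(T^\top T/p)^{1/2}\|. \tag{2}$$

**Heavy subspaces.** Let $G\succeq0$ and $\alpha\in(0,1)$. Take the coordinate vectors $e_i$ with $G_{ii}>\alpha^3$. Add the eigenvectors with eigenvalue above $\alpha$ of the principal submatrix on the remaining coordinates. Their span $E=\mathrm{Hv}_\alpha(G)$ satisfies

$$\dim E\le \frac{2\operatorname{tr}G}{\alpha^3},\qquad v^\top Gv\le\alpha|v|^2\ \ (v\perp E),\qquad \mathrm{row}(P_EA)\le\max\{\mathrm{row}(A),\alpha\|A\|\}. \tag{3}$$

The last bound holds because $(P_E)_{ii}\le G_{ii}/\alpha\le\alpha^2$ on the remaining coordinates.

**Gradient matrices.** Let $\xi\in\mathbb R^m$ have i.i.d. entries with mean zero and variance one. The monomials $\xi^I=\prod_{i\in I}\xi_i$ are orthonormal. For a bounded real function $a$, put $\hat a(I)=\mathbb E[a(\xi)\xi^I]$ and

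$$G_K(a)=\sum_{|I|<K}(\partial_Ia)(\partial_Ia)^\top,\qquad (\partial_Ia)_i=\hat a(I\cup\{i\})\mathbf 1\{i\notin I\}.$$

For vector-valued $a$, we sum over its coordinates. The Bessel and Cauchy–Schwarz inequalities give

$$\operatorname{tr}G_K(a)\le K\,\mathbb E|a|^2,\qquad G_K(c^\top a)\preceq|c|^2G_K(a). \tag{4}$$

### 2.1 Model Assumptions

**(A1)** The rows $b_j$ of $B$ are i.i.d. from a fixed law $\pi$, and $\Sigma=\mathbb E[bb^\top]$ is finite and positive definite. The entries of $X$ are independent of $B$ and i.i.d. from a fixed law $\mathsf D$ with mean zero and variance one.

**(A2)** Labels take values in a Euclidean space, and $\kappa(\cdot\mid z)$ is a density with respect to a fixed probability measure $\nu$. The map $z\mapsto\rho_z=\sqrt{\kappa(\cdot\mid z)}\in L^2(\nu)$ is Lipschitz. It is continuously differentiable on an open set $\Omega$ of full Lebesgue measure.

Assumption (A2) bounds the Fisher information and holds for all the examples in Section 1.1. It excludes noiseless channels, where lattice methods can outperform AMP (Song et al., 2021).

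The score is $s(z,y)=2\nabla\rho_z(y)/\rho_z(y)$. We set $\nabla\rho_z=0$ off $\Omega$, and $s=0$ where $\rho_z(y)=0$. Since $\rho_z\ge0$, its derivative vanishes $\nu$-a.e. on $\{\rho_z=0\}$. Let $J=\mathbb E[ss^\top]$ for $z\sim\mathcal N(0,\Sigma)$ and $y\sim\kappa(\cdot\mid z)$. Let $S\in\mathbb R^{n\times L}$ have rows $s_i=s(z_i,y_i)$.

Algorithms use real arithmetic and can sample from $\mathsf D$ and $\nu$; see Appendix A.

## 3. Completing an Arbitrary Estimator

A *subspace estimator of dimension $d$* is a randomized map from data arrays to subspaces $W\subset\mathbb R^p$ of dimension at most $d$. Put $\bar B=\mathrm{nor}_\Sigma(B)$ and $\bar S=\mathrm{nor}_{\delta J}(S)$. The overlaps of $W\subset\mathbb R^p$ and $V\subset\mathbb R^n$ are

$$Q(W)=\bar B^\top P_W\bar B\in[0,\Sigma],\qquad R(V)=\bar S^\top P_V\bar S\in[0,\delta J].$$

By (2), $Q(W)=B^\top P_WB/p+o_{\mathbb P}(1)$ uniformly in $W$. In particular, a point estimate $\widehat B$ with column space $W$ has

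$$\|B-\widehat B\|^2/p\ge\operatorname{tr}(\Sigma-Q(W))-o_{\mathbb P}(1). \tag{5}$$

**Algorithm.** The basic operation enlarges an oracle $\mathcal A$ that returns a pair $(W,V)$ of subspaces, each of dimension at most $d$.

A *site* is a column or a row of the data, and columns and rows form the two *sides*. A site $k$ carries data $(\xi_k,o_k)$:

- For a column, $\xi_k$ is that column of $X$, $o_k=0$, and we write $(U,U')=(W,V)$.
- For a row, $(\xi_k,o_k)=(x_k,y_k)$, and we write $(U,U')=(V,W)$.

Let $D_{-k}$ denote the remaining data. Under the reference law $\lambda$, the vector $\xi$ has i.i.d. entries from $\mathsf D$. The variable $o$ is an independent draw from $\nu$ for rows, and is zero for columns.

Given $\Lambda\ge1$ and $\alpha\in(0,1)$, put $K=\lceil1/\alpha\rceil$ and $d_1=2(d+K\Lambda^2)/\alpha^3$. The procedure $\mathrm{Enlarge}(\mathcal A)$ is as follows. Steps 2–4 are performed for each side, and all oracle calls use independent randomness.

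1. Run $\mathcal A(D)$ to obtain $(W,V)$.

2. For each site $k$, consider runs of $\mathcal A$ with that site replaced by $(\xi,o)$. Let $\bar a_k(\xi,o)$ be the mean of $[\sqrt p\,P_Ue_k]_\Lambda$ in such a run. Averaging over $(\xi,o)\sim\lambda$ and the run, estimate
$$G_k=\mathbb E_\lambda P_U,\qquad G_k'=\mathbb E_\lambda P_{U'}+\mathbb E_o\,G_K(\bar a_k(\cdot,o)).$$
Set $U_k=\mathrm{Hv}_\alpha(\widehat G_k)$ and $U_k'=\mathrm{Hv}_\alpha(\widehat G_k')$.

3. Set $U_\circ=\mathrm{Hv}_{\alpha/d_1}(\operatorname{avg}_kP_{U_k})$ and $U'_\circ=\mathrm{Hv}_{\alpha/d_1}(\operatorname{avg}_kP_{U_k'})$.

4. With $P_k=P_{U_k'}$ and $P_\circ=P_{U'_\circ}$, give site $k$ the feature
$$(P_\circ P_k\xi_k,\ P_\circ P_kP_\circ,\ o_k).$$
These features lie in a space of bounded dimension. Divide its ball of radius $3d_1/\alpha$ into finitely many cells of diameter at most $\alpha$, and treat the exterior as one more cell. For each cell, form the indicator vector of the sites whose features lie in it.

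5. For each side, add $U_\circ$ and these indicator vectors to $U$, and add $U'_\circ$ to $U'$. Return the resulting pair $(W^+,V^+)$.

The subspaces $U_k,U_k'$ have dimension at most $d_1$ and do not use the data at site $k$. The output dimensions are bounded independently of $p$.

**State evolution.** Let $\zeta\sim\mathcal N(0,\mathrm{Id}_L)$ be independent of the other variables. For $R\succeq0$ and $Q\in[0,\Sigma]$, define

$$f(R)=\mathbb E\big[\mathbb E[b\mid r]\,\mathbb E[b\mid r]^\top\big],\qquad b\sim\pi,\quad r=Rb+R^{1/2}\zeta,$$

$$g(Q)=\mathbb E\big[\mathbb E[s\mid\omega,y]\,\mathbb E[s\mid\omega,y]^\top\big],\qquad \omega\sim\mathcal N(0,Q),\quad z=\omega+(\Sigma-Q)^{1/2}\zeta,$$

where $y\sim\kappa(\cdot\mid z)$ and $s=s(z,y)$. Put

$$F_\delta(Q)=f(\delta g(Q)),\qquad \mathrm{Fix}(\delta)=\{Q\in[0,\Sigma]:F_\delta(Q)=Q\}.$$

For $Q\prec\Sigma$, Gaussian integration by parts gives

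$$\mathbb E[s\mid\omega,y]=(\Sigma-Q)^{-1}(\mathbb E[z\mid\omega,y]-\omega). \tag{6}$$

Thus $F_\delta$ is the state evolution map for the optimal denoisers of Tan and Venkataramanan (2023, Theorem 1 and Proposition 2). We use their results only for this identification.

The map $F_\delta$ is continuous and monotone for $\preceq$, by Lemma 6 below. Its iterates from $0$ and from $\Sigma$ therefore converge to a least fixed point $Q_{\rm AMP}(\delta)$ and a greatest fixed point $Q_{\rm top}(\delta)$. The first describes AMP without an informative initialization. In symmetric models, a spectral initialization may lead to a higher fixed point.

**Main result.**

**Theorem 1.** *Assume (A1)–(A2) and $n/p\to\delta$. For every $d$ and $\varepsilon>0$, there are a constant $C_0$ and a randomized oracle algorithm, using at most $p^{C_0}$ operations and oracle calls, with the following property.*

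*For all sufficiently large $p$ and every subspace estimator $\mathcal A$ of dimension $d$, the algorithm returns a subspace $W^*$ of dimension at most $C_0$. This subspace contains the output of the first call $\mathcal A(D)$, and*

$$\mathbb P\big(\operatorname{dist}(Q(W^*),\mathrm{Fix}(\delta))\le\varepsilon\big)\ge1-\varepsilon.$$

The proof is in Section 5.1. With the oracle that returns $\{0\}$, the theorem shows that $Q_{\rm AMP}$ can be approached in polynomial time for every design in (A1). With arbitrary oracles, it shows that every estimator of bounded dimension, efficient or not, satisfies

$$Q(W)\preceq Q_{\rm top}(\delta)+o_{\mathbb P}(1)\,\mathrm{Id}. \tag{7}$$

### 3.1 The Optimal Test Error

Fix a finite set $\mathcal K$ of predictions and a bounded loss. Let $c_j(z)$ be the expected loss of prediction $j\in\mathcal K$ given $z$. Define

$$\bar c_j(\omega;Q)=\mathbb E\,c_j(\omega+(\Sigma-Q)^{1/2}\zeta),\qquad \mathcal E(Q)=\mathbb E_{\omega\sim\mathcal N(0,Q)}\min_j\bar c_j(\omega;Q).$$

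A *learner* returns an arbitrary, possibly randomized predictor. Its error, written $\mathrm{err}$, is the expected loss on a fresh sample, given $B$ and the predictor. A polynomial-time learner must both train and predict in polynomial time.

Fix $c\in(0,1]$. Call $e$ *attainable with confidence $c$* if, for every $\varepsilon>0$, some polynomial-time learner using $(\delta+o(1))p$ samples has $\liminf_p\mathbb P(\mathrm{err}\le e)\ge c-\varepsilon$. Let $e_{\rm poly}(\delta,c)$ be the infimum of such $e$.

**Theorem 2.** *Under (A1)–(A2), for every $\delta>0$ and $c\in(0,1]$, there is $Q\in\mathrm{Fix}(\delta)$ such that*

$$e_{\rm poly}(\delta,c)=\mathcal E(Q).$$

The proof is in Section 5.2. It applies unchanged to any class closed under randomized polynomial-time oracle reductions, such as quasi-polynomial or subexponential time.

## 4. Consequences for the Optimality of AMP

We say that a subspace estimator *beats AMP with probability $c$* if, for some fixed $\vartheta>0$,

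$$\mathbb P\big(Q(W)\not\preceq Q_{\rm AMP}(\delta)+\vartheta\,\mathrm{Id}\big)\ge c$$

along an infinite sequence of dimensions. Any constant improvement on the mean-squared error of AMP gives such an estimator, by (5). So does any constant improvement on its test error, by Lemma 8(a), with an arbitrarily small loss in probability.

**Theorem 3.** *Assume (A1)–(A2), and suppose a polynomial-time estimator of bounded dimension beats AMP with probability $c$ at ratio $\delta$. For every $\varepsilon>0$, each conclusion below is achieved by a polynomial-time estimator of bounded dimension. It holds with probability at least $c-\varepsilon$ for all large $p$ in the same sequence.*

*(a) If $\mathbb E|b|^4<\infty$, then using the same samples,*

$$\min_{|v|=1}\operatorname{dist}(\bar Bv,W)^2\le(L+1)\sqrt{\delta\,\mathbb E|b|^4}+\varepsilon.$$

*(b) Let $\delta'>\delta$, and suppose the iterates of $F_{\delta'}$ from every point of $\mathrm{Fix}(\delta)\setminus\{Q_{\rm AMP}(\delta)\}$ converge to $Q_{\rm top}(\delta')$. Then at ratio $\delta'$,*

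$$\|Q(W)-Q_{\rm top}(\delta')\|\le\varepsilon.$$

*By (7), this overlap is statistically optimal up to $\varepsilon$.*

The proof is in Section 5.3.

### 4.1 Binary Signals

Let $L=1$, let $\pi$ be uniform on $\{\pm1\}$, and let $\delta<1/4$. Equation (6) gives $g(q)\le1/(1-q)$, and Lemma 9 below gives $f(R)\le R$. Hence $F_\delta(2\delta)\le2\delta$, and AMP has mean-squared error at least $1-2\delta$ for every channel. In linear regression with small enough noise, nearly exact recovery is nevertheless statistically possible for Gaussian designs (Barbier et al., 2019).

Apply Theorem 3(a) and round a net of a ball in $W$ to signs. Any constant improvement over AMP then gives a list of bounded size, one member of which has at most a fraction $2\sqrt\delta+\varepsilon$ of its signs wrong. If finding such a list is hard for some $\varepsilon>0$, AMP has exactly the optimal polynomial-time error.

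### 4.2 A Hard Phase with One Barrier

Let $L=1$. Suppose that for every $\delta$ in an open interval there are exactly three fixed points $q_1<q_2<q_3$, and $F_\delta(q)<q$ on $(q_1,q_2)$. Then the hypothesis of Theorem 3(b) holds for every $\delta'>\delta$ close enough to $\delta$.

To see this, note that $b$ is not constant, so $f$ is strictly increasing by (17) below. Also $g(q_2)>0$, since otherwise $q_2=f(0)\le q_1$. Thus $F_{\delta'}(q_2)>q_2$, while $F_{\delta'}(q)<q$ still holds at some $q<q_2$. Two fixed points of $F_{\delta'}$ therefore lie below $q_2$, and the iterates from $q_2$ and $q_3$ increase to the third.

On such an interval, either AMP is optimal among polynomial-time algorithms throughout, or polynomial-time algorithms approach the statistical optimum somewhere, with non-vanishing probability.

## 5. Proofs and Derivations

### 5.1 Proof of Theorem 1

We treat the two sides together, using the following notation.

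| Side | Number of sites $N$ | $t_k$ | $C$ | $A$ | $\Gamma=A^\top A$ | $\varrho=\lim N/p$ | $\Phi$ |
|---|---|---|---|---|---|---|---|
| Columns | $p$ | $b_k$ | $\bar B$ | $\bar S$ | $\delta J$ | $1$ | $f$ |
| Rows | $n$ | $s_k$ | $\bar S$ | $\bar B$ | $\Sigma$ | $\delta$ | $g$ |

Let $T$ have rows $t_k$. Let $\gamma$ be the law of $(u,o)$ when $u\sim\mathcal N(0,\Gamma)$ and $o$ is independent with its reference law. For bounded continuous $\tau$, define

$$\ell_\tau(u)=\int\tau(b)e^{b^\top u-b^\top\Gamma b/2}\pi(db)\ \ \text{(columns)},\qquad \ell_\tau(u,o)=\tau(s(u,o))\kappa(o\mid u)\ \ \text{(rows)}.$$

For $\Theta\in[0,\Gamma]$, let $\mathbb E_\Theta$ average over independent $r\sim\mathcal N(0,\Theta)$, $w\sim\mathcal N(0,\Gamma-\Theta)$ and $o$, with $u=r+w$. A bar over a function denotes averaging over $w$ alone. Define a law $\mu_\Theta$ for $(t,u,r,o)$ by

$$\mathbb E_{\mu_\Theta}[\tau(t)\varphi(u,r,o)]=\mathbb E_\Theta[\ell_\tau(u,o)\varphi(u,r,o)].$$

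For columns, this gives $t\sim\pi$ and $r=\Theta t+\Theta^{1/2}\zeta$. For rows, it is the law of $(s,z,\omega,y)$. On both sides, the law of $t$ does not depend on $\Theta$, and

$$\Phi(\Theta)=\mathbb E_{\mu_\Theta}[\eta\eta^\top],\qquad \eta=\mathbb E_{\mu_\Theta}[t\mid r,o].$$

The first lemma compares a site with a resampled copy. It involves no algorithm, and its bounds are the same for all sites on a side, by symmetry.

**Lemma 4.** *There are a $\sigma$-field $\mathcal G_k\supset\sigma(D_{-k})$ and $\mathcal G_k$-measurable matrices $A_k,C_k$, with the same Gram matrices as $A,C$, such that:*

*(a) $\|A_k-A\|$, $\|C_k-C\|$ and $\mathrm{row}(A_k)$ tend to zero in probability.*

*(b) For each $M$, $\ \mathbb E\|C-[T]_M/\sqrt p\|^2\to\varrho\,\mathbb E|t-[t]_M|^2$.*

*(c) For bounded continuous $\tau$ and $\tilde\ell$,*

$$\limsup_p\sup_\varphi\Big|\mathbb E[\tau(t_k)\varphi(\xi_k,o_k)]-\mathbb E\,\mathbb E_\lambda[\tilde\ell(A_k^\top\xi,o)\varphi(\xi,o)]\Big|\le\|\ell_\tau-\tilde\ell\|_{L^1(\gamma)},$$

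*where the supremum is over $\mathcal G_k$-measurable random functions with $|\varphi|\le1$.*

*Proof.* Suppose $\phi$ is continuous and $|\phi(s)|\le O(1+|s|^2)$. We claim that

$$z\mapsto\phi(s(z,\cdot))\kappa(\cdot\mid z)\in L^1(\nu)\quad\text{is bounded, and is continuous on }\Omega. \tag{8}$$

The function is bounded by a multiple of $\rho_z^2+|\nabla\rho_z|^2$. If $z_m\to z\in\Omega$, pass to a subsequence along which $\rho_{z_m}$ and $\nabla\rho_{z_m}$ converge a.e. and are dominated in $L^2(\nu)$. Where $\rho_z>0$ there is pointwise convergence, and where $\rho_z=0$ the bound tends to zero. Dominated convergence proves (8).

Condition on the sequence $(b_j)$. Almost surely, $B^\top B/p\to\Sigma$ and $\mathrm{row}(B)/\sqrt p\to0$. The Lindeberg theorem gives $z_i\Rightarrow\mathcal N(0,\Sigma)$. By (8), $s_i$ converges in law together with its second moment, so $|s_i|^2$ is uniformly integrable. The rows of $S$ are conditionally i.i.d. Hence, in probability,

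$$S^\top S/p\to\delta J,\qquad \mathrm{row}(S)/\sqrt p\to0,\qquad \|S-[S]_M\|^2/p\to\delta\,\mathbb E|s-[s]_M|^2. \tag{9}$$

The corresponding facts hold for $B$. Together with (2) and bounded convergence, they prove (b).

*Rows.* Take $\mathcal G_k=\sigma(B,D_{-k})$ and $A_k=\bar B$. Obtain $C_k$ by zeroing row $k$ of $S$ and normalizing. Part (a) follows from (2) and (9). The difference in (c) is at most

$$\mathbb E\|\ell_\tau(z_k,\cdot)-\tilde\ell(\bar B^\top x_k,\cdot)\|_{L^1(\nu)}.$$

This converges to $\|\ell_\tau-\tilde\ell\|_{L^1(\gamma)}$ by (8), since $z_k-\bar B^\top x_k\to0$ in probability.

*Columns.* Take $k=1$, and write $b=b_1$ and $\xi_i=X_{i1}$. Put $z_i^0=z_i-\xi_ib/\sqrt p$, and let $S^0$ have rows $s_i^0=s(z_i^0,y_i)$. Take $\mathcal G_k=\sigma(B_{-k},D_{-k})$ and $A_k=\mathrm{nor}_\Gamma(S^0)$. Obtain $C_k$ by zeroing row $k$ of $B$ and normalizing.

Let $\mathbb P_0$ be the law under which $y_i\sim\kappa(\cdot\mid z_i^0)$. Under $\mathbb P_0$, the objects $b$, $\xi$ and $\mathcal G_k$ are independent, and (9) holds for $S^0$. The absolutely continuous part of $\mathbb P$ has density

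$$\mathcal L=\prod_i(1+Z_i)^2,\qquad Z_i=\rho_{z_i}(y_i)/\rho_{z_i^0}(y_i)-1.$$

Conditionally on $(b_j)$,

$$p\,\mathbb E\big\|\rho_{z_i}-\rho_{z_i^0}-\xi_ib^\top\nabla\rho_{z_i^0}/\sqrt p\big\|_{L^2(\nu)}^2\to0.$$

Indeed, the rescaled integrand is $O(\xi_i^2|b|^2)$. It tends to zero in probability, because $z_i^0$ lies in a compact subset of $\Omega$ with probability arbitrarily close to one. It follows that

$$\mathbb E_0\Big(Z_i-\frac{\xi_ib^\top s_i^0}{2\sqrt p}\Big)^2=o(1/p),\qquad \mathbb E_0Z_i=-\tfrac12\mathbb E\|\rho_{z_i}-\rho_{z_i^0}\|_{L^2(\nu)}^2=-\frac{b^\top Jb+o(1)}{8p}.$$

Put $u=A_k^\top\xi$. Up to errors that vanish in $\mathbb P_0$-probability,

$$\sum_iZ_i=\tfrac12b^\top u-\tfrac18b^\top\Gamma b,\qquad \sum_iZ_i^2=\tfrac14b^\top\Gamma b,\qquad\max_i|Z_i|=0.$$

Expanding the logarithm gives $\mathcal L-e_b(u)\to0$, where $e_b(u)=e^{b^\top u-b^\top\Gamma b/2}$.

Now remove the conditioning. Under $\mathbb P_0$, $(b,u)\Rightarrow\pi\otimes\mathcal N(0,\Gamma)$, and $e_b(u)$ has mean one under this limit. Since $\mathbb E_0\mathcal L\le1$, the variables $\mathcal L$ are uniformly integrable and the singular part of $\mathbb P$ has vanishing mass.

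We may therefore replace $\mathcal L$ by $\min\{e_b(u),x\}$, at a limiting $L^1$ cost that vanishes as $x\to\infty$. Multiplying by $\tau(b)$ and integrating out $b$ leaves a bounded continuous function of $u$. This function tends to $\ell_\tau$ in $L^1(\gamma)$ as $x\to\infty$. That proves (c), except that the second expectation uses the $\mathbb P_0$-law of $\mathcal G_k$.

Apply this conclusion with $\tau=1$ and with $\varphi$ not depending on $\xi$. By the Lindeberg theorem, $\mathbb E_\lambda\tilde\ell(A_k^\top\xi)\to\int\tilde\ell\,d\gamma$ in $\mathbb P_0$-probability. Letting $\tilde\ell\to\ell_1$ shows that $\mathbb P$ and $\mathbb P_0$ have vanishing total variation distance on $\mathcal G_k$. This proves (c), and shows that (9) holds for $S^0$ under $\mathbb P$.

Finally, the argument for (8) shows that

$$\int\big|[s(z,y)]_M-[s(z',y)]_M\big|^2\kappa(y\mid z)\nu(dy)\to0$$

when $z,z'$ tend to the same point of $\Omega$. Thus $\|[S]_M-[S^0]_M\|^2/p\to0$ in probability. Letting $M\to\infty$ and using (9) gives $\|S-S^0\|^2/p\to0$, which proves (a). $\square$

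Taking $\tau=1$ and $\tilde\ell$ close to $\ell_1$ in (c) gives *contiguity*: an event whose probability vanishes when site $k$ is resampled also has vanishing probability for the true data. The lemma remains valid if independent randomness is added to $\mathcal G_k$.

The next lemma shows that a bounded function is nearly independent of linear forms along which its gradient matrix is small.

**Lemma 5.** *Consider a sequence of matrices $A$ with $A^\top A=\Gamma$ and projections $P$, such that $\mathrm{row}(A)\to0$ and $\mathrm{row}(PA)\to0$. Let $\xi$ have i.i.d. entries from $\mathsf D$, and put $\Theta=A^\top PA$, $u=A^\top\xi$ and $r=A^\top P\xi$. Let $\psi$ range over a uniformly bounded, uniformly equicontinuous family. Then:*

*(a) $\mathbb E\psi(u,r)-\mathbb E_\Theta\psi\to0$.*

*(b) If the functions $a$ are uniformly bounded, $K\to\infty$, and $\operatorname{tr}\big(A^\top(\mathrm{Id}-P)G_K(a)(\mathrm{Id}-P)A\big)\to0$, then*

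$$\mathbb E\big[a(\xi)\big(\psi(u,r)-\bar\psi(r)\big)\big]\to0.$$

*Proof.* By passing to subsequences, we may assume that $\Theta$ converges and that $\psi$ converges locally uniformly. Part (a) is then the Lindeberg theorem.

For (b), let $v$ be bounded with $\max_j|v_j|\to0$. Since $\mathbb E[e^{-\mathrm ix\xi_1}(1+\mathrm ix\xi_1)]=1+x^2/2+o(x^2)$, expanding the square shows that

$$\mathbb E\Big|e^{\mathrm iv^\top\xi}-e^{-|v|^2/2}\prod_j(1+\mathrm iv_j\xi_j)\Big|^2\to0.$$

Also $\sum_{|I|=j}(v^I)^2\le|v|^{2j}/j!$, so terms of degree above $K$ are negligible. Therefore

$$e^{|v|^2/2}\,\mathbb E[a\,e^{\mathrm iv^\top\xi}]=\mathcal T(v)+o(1),\qquad \mathcal T(v)=\sum_{|I|\le K}\hat a(I)(\mathrm iv)^I.$$

By Cauchy–Schwarz, the derivative of $\mathcal T$ at $v$ in a direction $v'$ has modulus at most $e^{|v|^2/2}(v'^\top G_K(a)v')^{1/2}$.

Fix $\theta,\theta'\in\mathbb R^L$ and take the orthogonal vectors $v=PA\theta$ and $v'=(\mathrm{Id}-P)A\theta'$. Then $\mathcal T(v+v')-\mathcal T(v)\to0$, and so

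$$\mathbb E[a\,e^{\mathrm i\theta^\top r+\mathrm i\theta'^\top(u-r)}]-e^{-\theta'^\top(\Gamma-\Theta)\theta'/2}\,\mathbb E[a\,e^{\mathrm i\theta^\top r}]\to0.$$

The signed measures $\mathbb E[a\,\mathbf 1\{(r,u-r)\in\cdot\}]$ are dominated by a bounded tight family. By the last display, each weak limit point is the product of its first marginal and $\mathcal N(0,\Gamma-\Theta)$. The function $\psi-\bar\psi$ integrates to zero against any such product. $\square$

The quantities in the conclusions are bounded. Lemma 5 therefore also applies conditionally, with convergence in mean, when its hypotheses hold in probability.

We next approximate the denoiser $\eta$ by a continuous function. Fix $M\ge1$ and $\beta>0$. Put $\ell=\ell_1$, and let $m$ be the vector-valued function $\ell_\tau$ for $\tau(t)=[t]_M$. Since $|m|\le M\ell$, there are bounded Lipschitz functions $\tilde\ell,\tilde m$ with

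$$\inf\tilde\ell>0,\qquad|\tilde m|\le M\tilde\ell,\qquad\|\ell-\tilde\ell\|_{L^1(\gamma)}\le\beta,\qquad\|m-\tilde m\|_{L^1(\gamma)}\le\beta.$$

Define

$$h(r,o;\Theta)=\frac{\mathbb E_w\tilde m(r+w,o)}{\mathbb E_w\tilde\ell(r+w,o)},\qquad w\sim\mathcal N(0,\Gamma-\Theta). \tag{10}$$

This function is bounded by $M$ and is uniformly continuous in $(r,o,\Theta)$.

**Lemma 6.** *Uniformly over $\Theta\in[0,\Gamma]$,*

$$\|\mathbb E_\Theta[h\tilde m^\top]-\Phi(\Theta)\|\le3M^2\beta+2\big(\mathbb E|t|^2\,\mathbb E|t-[t]_M|^2\big)^{1/2},\qquad \mathbb E_\Theta[\tilde\ell\,|h|^2]\le\mathbb E|t|^2+5M^2\beta.$$

*Moreover, $f$ and $g$ are continuous and monotone for $\preceq$.*

*Proof.* Let $\eta_M=\mathbb E_{\mu_\Theta}[[t]_M\mid r,o]=\bar m/\bar\ell$. By (10),

$$\bar\ell\,(\eta_M-h)=\overline{m-\tilde m}-h\,\overline{\ell-\tilde\ell}.$$

Hence $\mathbb E_{\mu_\Theta}|\eta_M-h|\le2M\beta$. The two bounds follow by replacing $(\tilde m,\tilde\ell)$ with $(m,\ell)$, then $h$ with $\eta_M$, and finally applying conditional Jensen.

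The first bound makes $\Phi$ a uniform limit of continuous functions. For $f$, the argument allows any $\Gamma$, so it gives continuity on the whole positive semidefinite cone.

For $\Theta\preceq\Theta'$, build $r$, $r'$ and $u$ from independent Gaussian increments, and reweight as in the definition of $\mu_\Theta$. Then $r$ is conditionally independent of $(t,o)$ given $r'$. The tower property and Jensen's inequality give $\Phi(\Theta)\preceq\Phi(\Theta')$. $\square$

We can now analyze one round. Its expected progress is

$$\Delta=\mathbb E\big[\operatorname{tr}(Q(W^+)-Q(W))+\operatorname{tr}(R(V^+)-R(V))\big].$$

**Proposition 7.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon$, independent of $d$, with the following property. For each $d\ge1$ one can choose $\Lambda,\alpha$ so that, for all large $p$ and all pair-valued oracles of dimension at most $d$,*

$$\mathbb E\|Q(W)-f(R(V))\|^2+\mathbb E\|R(V)-\delta g(Q(W))\|^2\le\varepsilon+c_\varepsilon\Delta.$$

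*Proof.* Constants in $O(\cdot)$ depend only on the model and $\delta$. The constant $c_\varepsilon$ may also depend on $\varepsilon$ and may change from line to line.

Choose $M\ge1$ with $\mathbb E|t-[t]_M|^2\le\varepsilon^2$ on both sides. Put $\Lambda=Md/\varepsilon$ and $\beta=\varepsilon/(\Lambda M^2)$, and define $h$ by (10).

We take limits along an arbitrary sequence of oracles, with $\alpha\to0$ and $p\to\infty$. We require $p$ to grow fast enough relative to $\alpha$ that the sampling errors in (18) vanish and $\mathbb E\|A_k-A\|^2\le\alpha/d_1$. By a diagonal argument, it suffices to prove the bound up to $o(1)$ along every such sequence.

Fix a side. Expectations now also average over a uniformly random site $k$. Add to $\mathcal G_k$ the randomness used to construct $U_k$ and $U_k'$. Define

$$\begin{aligned}\Xi&=C^\top P_UC,&\Theta&=A^\top P_{U'}A,&\chi&=\Xi-\varrho\Phi(\Theta),\\ \Xi_k&=C_k^\top P_{U_k}C_k,&\Theta_k&=A_k^\top P_kA_k,&\chi_k&=\Xi_k-\varrho\Phi(\Theta_k).\end{aligned}$$

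All these matrices are $O(1)$, and those in the second line are $\mathcal G_k$-measurable. We must bound $\mathbb E\|\chi\|^2$.

Put $r_k=A_k^\top P_k\xi_k$ and $h_k=h(r_k,o_k;\Theta_k)$. Let $H$ have rows $h_k/\sqrt p$, and put $\widetilde T=[T]_M/\sqrt p$.

*Step 1: the overlaps are nearly determined without site $k$.* For any subspaces $E,E'$,

$$A^\top P_EA\preceq A^\top P_{E'}A+2\|A\|\,\|P_E(\mathrm{Id}-P_{E'})A\|\,\mathrm{Id}. \tag{11}$$

This follows from $|P_EAv|\le|P_{E'}Av|+|P_E(\mathrm{Id}-P_{E'})Av|$.

By (3) and (18),

$$\mathbb E\operatorname{tr}\big(A_k^\top(\mathrm{Id}-P_k)G_k'(\mathrm{Id}-P_k)A_k\big)\to0. \tag{12}$$

Since $\mathbb E_\lambda P_{U'}\preceq G_k'$, contiguity gives $\|P_{U'}(\mathrm{Id}-P_k)A_k\|\to0$ in probability. Also, by (3), every subspace $E\supset U'_\circ$ satisfies

$$\operatorname{avg}_k\|P_k(\mathrm{Id}-P_E)A\|^2\le(\alpha/d_1)\operatorname{tr}\Gamma. \tag{13}$$

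Let $\Theta^+$ be the overlap of the enlarged $U'$. Two applications of (11), together with Lemma 4(a), give

$$\Theta-o_{\mathbb P}(1)\mathrm{Id}\preceq\Theta_k\preceq\Theta^++o_{\mathbb P}(1)\mathrm{Id}.$$

The norm of a positive semidefinite matrix is at most its trace, so $\mathbb E\|\Theta_k-\Theta\|\le\Delta+o(1)$. The same argument, with $G_k$ and $U_\circ$, applies to $\Xi_k-\Xi$. Since $\Phi$ is bounded and uniformly continuous,

$$\big(\mathbb E\|\chi_k-\chi\|^2\big)^{1/2}+\big(\mathbb E\|\Phi(\Theta_k)-\Phi(\Theta)\|^2\big)^{1/2}\le\varepsilon/M^2+c_\varepsilon\sqrt\Delta+o(1). \tag{14}$$

*Step 2: the oracle cannot predict the residual of the denoiser.* Put $a_k=\sqrt p\,P_Ue_k$. Then

$$\mathbb E\langle\chi,(\widetilde T-H)^\top P_UC\rangle=\frac Np\,\mathbb E\big[([t_k]_M-h_k)^\top\chi\,C^\top a_k\big].$$

We have $\mathbb E|C^\top a_k|^2=O(1)$ and $\mathbb E|a_k|^2=O(d)$. Make the following replacements in order.

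- Replace $\chi$ by $\chi_k$. By (14) and Cauchy–Schwarz, the cost is $O(\varepsilon)+c_\varepsilon\sqrt\Delta+o(1)$.
- Replace $a_k$ by $[a_k]_\Lambda$. Since $|a-[a]_\Lambda|\le|a|^2/\Lambda$, the cost is $O(Md/\Lambda)=O(\varepsilon)$.
- Replace $C$ by $C_k$, at cost $o(1)$.

Only $[a_k]_\Lambda$ now depends on the randomness of the call $\mathcal A(D)$. Averaging over that randomness turns it into $\bar a_k(\xi_k,o_k)$. By Lemma 4(c), the resulting expectation is within $O(\Lambda M\beta)+o(1)$ of

$$\mathbb E\,\mathbb E_\lambda\big[\psi^\top\chi_kC_k^\top\bar a_k(\xi,o)\big],\qquad \psi=\tilde m(u,o)-\tilde\ell(u,o)h(r,o;\Theta_k),$$

where $u=A_k^\top\xi$ and $r=A_k^\top P_k\xi$.

By (10), $\bar\psi=0$. Condition on $k$, $\mathcal G_k$ and $o$, and apply Lemma 5(b) to each coordinate of $\chi_kC_k^\top\bar a_k(\cdot,o)$. Its hypotheses hold in probability by (3), (4), (12) and Lemma 4(a). The last expectation therefore tends to zero, and

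$$\big|\mathbb E\langle\chi,(\widetilde T-H)^\top P_UC\rangle\big|\le O(\varepsilon)+c_\varepsilon\sqrt\Delta+o(1).$$

*Step 3: the denoiser has the predicted overlap.* Applying Lemmas 4(c), 5(a) and 6 in turn gives

$$\mathbb E\langle\chi_k,\,h_k[t_k]_M^\top-\Phi(\Theta_k)\rangle=O(\varepsilon)+o(1),\qquad \mathbb E\|H\|^2=O(1).$$

Using (14) and $N/p\to\varrho$, we obtain

$$\big|\mathbb E\langle\chi,H^\top\widetilde T-\varrho\Phi(\Theta)\rangle\big|\le O(\varepsilon)+c_\varepsilon\sqrt\Delta+o(1).$$

*Step 4: the enlarged subspace nearly contains the denoiser.* Put $\hat r_k=A^\top P_\circ P_k\xi_k$ and $\hat\Theta_k=A^\top P_\circ P_kP_\circ A\in[0,\Gamma]$. By (13) and our requirement on $p$,

$$\mathbb E\|P_k(A_k-P_\circ A)\|^2=O(\alpha/d_1).$$

Under $\lambda$, the variable $|P_k\xi|^2$ has mean at most $d_1$. By Markov's inequality and contiguity, $|P_k\xi_k|^2\le d_1/\sqrt\alpha$ with probability tending to one. Hence $r_k-\hat r_k\to0$ and $\Theta_k-\hat\Theta_k\to0$ in probability. Since $o_k$ is tight, the probability that site $k$ falls in the exterior cell also vanishes.

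Within any other cell, $(\hat r_k,o_k,\hat\Theta_k)$ varies by $O(\alpha)$. The function $h$ is bounded and uniformly continuous. So $h_k$ is within $o(1)$, in mean square, of a function of the cell of $k$. The enlarged subspace $U^+$ contains all such functions, and therefore $\mathbb E\|(\mathrm{Id}-P_{U^+})H\|^2\to0$.

Since $\mathbb E\|(P_{U^+}-P_U)C\|^2\le\Delta$, it follows that

$$\big|\mathbb E\langle\chi,H^\top(\mathrm{Id}-P_U)C\rangle\big|\le O(\sqrt\Delta)+o(1).$$

*Step 5: combining the bounds.* We have the identity

$$\begin{aligned}\chi={}&(C-\widetilde T)^\top P_UC+H^\top(C-\widetilde T)\\&+(\widetilde T-H)^\top P_UC+\big(H^\top\widetilde T-\varrho\Phi(\Theta)\big)-H^\top(\mathrm{Id}-P_U)C.\end{aligned}$$

Take its inner product with $\chi$ and then expectations. The first two terms contribute $O(\varepsilon)+o(1)$, by Lemma 4(b) and $\mathbb E\|H\|^2=O(1)$. Steps 2–4 bound the other three. Thus

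$$\mathbb E\|\chi\|^2\le O(\varepsilon)+c_\varepsilon\sqrt\Delta+o(1).$$

The coefficient of $\sqrt\Delta$ depends on $M$ and the modulus of continuity of $\Phi$, but not on $d$, $\Lambda$ or $h$. Use $c_\varepsilon\sqrt\Delta\le\varepsilon+c_\varepsilon^2\Delta/\varepsilon$, add the bounds for the two sides, and rescale $\varepsilon$. $\square$

To finish the proof of Theorem 1, fix a small $\varepsilon'>0$ and an integer

$$j_{\max}>c_{\varepsilon'}\operatorname{tr}(\Sigma+\delta J)/\varepsilon'.$$

This can be done in advance because $c_{\varepsilon'}$ does not depend on the oracle's dimension. Start from $\mathcal A_0=(\mathcal A,\{0\})$. Define $\mathcal A_{j+1}=\mathrm{Enlarge}(\mathcal A_j)$, with the parameters that Proposition 7 provides for the dimension of $\mathcal A_j$.

The progress terms telescope, so $\sum_j\Delta_j\le\operatorname{tr}(\Sigma+\delta J)$. Choose $j$ uniformly from $\{0,\dots,j_{\max}-1\}$ and let $(W^*,V^*)=\mathcal A_j(D)$. Then

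$$\mathbb E\|Q(W^*)-f(R(V^*))\|^2+\mathbb E\|R(V^*)-\delta g(Q(W^*))\|^2\le2\varepsilon'.$$

By continuity and compactness, a pair in $[0,\Sigma]\times[0,\delta J]$ with small enough residuals has its first component within $\varepsilon$ of $\mathrm{Fix}(\delta)$. Markov's inequality gives the probability bound once $\varepsilon'$ is small enough.

The first call to $\mathcal A$ is on $D$, and subspaces are only enlarged. The recursion has bounded depth and polynomial branching, so its cost is polynomial. $\square$

### 5.2 Proof of Theorem 2

By (A2), each $c_j$ is bounded and Lipschitz. Hence $\mathcal E$ is continuous, and it is nonincreasing for $\preceq$ by Jensen's inequality. By compactness, uniformly over $Q,Q'\in[0,\Sigma]$,

$$Q'\succeq Q-o(1)\,\mathrm{Id}\quad\Longrightarrow\quad\mathcal E(Q')\le\mathcal E(Q)+o(1). \tag{15}$$

**Lemma 8.** *For each $\varepsilon>0$, the following can be done with polynomial cost and success probability at least $1-\varepsilon$, for all large $p$.*

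*(a) Given query access to a predictor, find $W$ of bounded dimension with $\mathcal E(Q(W))\le\mathrm{err}+\varepsilon$.*

*(b) Given $W$ of bounded dimension and $\lceil\log p\rceil$ fresh samples, find a predictor with $\mathrm{err}\le\mathcal E(Q(W))+\varepsilon$.*

*Proof.* As before, we let $\alpha\to0$ with $p$ growing sufficiently fast, and put $K=\lceil1/\alpha\rceil$.

(a) Let $a(x)\in\mathbb R^{\mathcal K}$ be the distribution of the prediction at $x$. Estimate $G_K(a)$ as in Appendix A, and let $W$ be the heavy subspace of the estimate. Apply Lemma 5 with $A=\bar B$ and $P=P_W$. In probability,

$$\mathrm{err}=\sum_j\mathbb E_x[a_j(x)c_j(u)]+o(1)=\sum_j\mathbb E_x[a_j(x)\bar c_j(r;Q(W))]+o(1)\ge\mathcal E(Q(W))-o(1).$$

(b) Put $W'=\mathrm{Hv}_\alpha(P_W)$. By (3), (11) and (15), $\mathcal E(Q(W'))\le\mathcal E(Q(W))+o(1)$.

Divide the ball of radius $(1+\dim W')/\alpha$ in $W'$ into finitely many cells of diameter at most $\alpha$, and add an exterior cell. Among rules that depend only on the cell of $P_{W'}x$, choose one minimizing the loss on the fresh samples. For fixed $\alpha$ this class has bounded size, so the excess error vanishes in probability. Randomizing within cells cannot improve on the best rule in the class.

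For comparison, predict $j$ with probability proportional to $\exp(-\bar c_j(r;Q(W'))/\varepsilon')$, where $r=\bar B^\top P_{W'}x$. By Lemma 5(a), this rule has error at most

$$\mathcal E(Q(W'))+\varepsilon'\log|\mathcal K|+o(1).$$

It is uniformly continuous in $r$, and the exterior cell has vanishing probability. Making it constant on cells therefore costs $o(1)$. Take $\varepsilon'$ small. $\square$

Put $e_*=e_{\rm poly}(\delta,c)$. Suppose that $e_*$ is not in the compact set $\mathcal E(\mathrm{Fix}(\delta))$. Then this set avoids $[e_*-2\vartheta,e_*+2\vartheta]$ for some $\vartheta>0$.

Take a polynomial-time learner with error at most $e_*+\vartheta$, with limiting probability at least $c-\varepsilon$. Apply Lemma 8(a), Theorem 1 and Lemma 8(b), each with sufficiently small tolerance. With limiting probability at least $c-2\varepsilon$, the completed overlap is close to a fixed point $Q$ with $\mathcal E(Q)\le e_*+2\vartheta$, and the new predictor has error at most $\mathcal E(Q)+\vartheta$.

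Such a fixed point must have $\mathcal E(Q)<e_*-2\vartheta$. Since $\varepsilon$ was arbitrary, $e_*-\vartheta$ is attainable with confidence $c$. This contradicts the definition of $e_*$. $\square$

### 5.3 Proof of Theorem 3

We first bound the growth of $f$ and $g$, uniformly over channels. The calculation is the usual derivative formula for state evolution.

**Lemma 9.** *If $0\preceq R\preceq R'$ and $0\preceq Q\preceq Q'\prec\Sigma$, then*

$$\operatorname{tr}(f(R')-f(R))\le\mathbb E|b|^4\operatorname{tr}(R'-R),\qquad \operatorname{tr}(g(Q')-g(Q))\le\frac{(L+1)^2\operatorname{tr}(Q'-Q)}{\lambda_{\min}(\Sigma-Q')^2}. \tag{16}$$

*Proof.* By continuity it suffices to treat $0\prec\Theta_0\preceq\Theta_1\prec\Gamma$. For $f$ we may choose $\Gamma$ as large as needed.

Let $(r_\theta)_{\theta\in[0,1]}$ have independent Gaussian increments and covariance $\Theta_\theta=\Theta_0+\theta(\Theta_1-\Theta_0)$. Extend it to $u$ by one more increment, and reweight as in the definition of $\mu_\Theta$. Then $\eta_\theta=\mathbb E[t\mid r_\theta,o]$ is a square-integrable martingale and a smooth function of $(\theta,r_\theta)$. Reweighting preserves quadratic variation, so Itô's formula gives

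$$\operatorname{tr}(\Phi(\Theta_1)-\Phi(\Theta_0))=\int_0^1\mathbb E\operatorname{tr}\big(\nabla\eta_\theta\,(\Theta_1-\Theta_0)\,\nabla\eta_\theta^\top\big)\,d\theta. \tag{17}$$

For $f$, we have $\nabla\eta_\theta=\operatorname{Cov}(b\mid r_\theta)$, and hence $\mathbb E\|\nabla\eta_\theta\|_{\rm op}^2\le\mathbb E|b|^4$.

For $g$, put $E_\theta=\Sigma-\Theta_\theta$ and $\zeta=E_\theta^{-1/2}(z-r_\theta)$. Differentiating (6) gives

$$\nabla\eta_\theta=E_\theta^{-1/2}\big(\operatorname{Cov}(\zeta\mid r_\theta,y)-\mathrm{Id}\big)E_\theta^{-1/2}.$$

The middle factor has expected squared operator norm at most $1+\mathbb E|\zeta|^4=(L+1)^2$. Substituting these bounds into (17) proves (16). $\square$

Apply Theorem 1 to the estimator that beats AMP, with tolerance $\varepsilon'<\vartheta/2$. With probability at least $c-\varepsilon'$, the resulting subspace $W_1$ has overlap within $\varepsilon'$ of the compact set

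$$\mathcal F=\{Q\in\mathrm{Fix}(\delta):\|Q-Q_{\rm AMP}(\delta)\|\ge\vartheta/2\}.$$

**Proof of part (a).** Let $Q\in\mathcal F$ with $Q\prec\Sigma$. Apply Lemma 9 to the fixed points $Q_{\rm AMP}\preceq Q$. This gives

$$0<\operatorname{tr}(Q-Q_{\rm AMP})\le\frac{\delta(L+1)^2\,\mathbb E|b|^4}{\lambda_{\min}(\Sigma-Q)^2}\operatorname{tr}(Q-Q_{\rm AMP}).$$

Thus $\lambda_{\min}(\Sigma-Q)\le(L+1)\sqrt{\delta\,\mathbb E|b|^4}$. The same bound is immediate if $\Sigma-Q$ is singular. The claim follows because

$$\lambda_{\min}(\Sigma-Q(W_1))=\min_{|v|=1}\operatorname{dist}(\bar Bv,W_1)^2.$$

**Proof of part (b).** View $W_1$ as an estimator at ratio $\delta'$ that ignores the extra samples, and apply Theorem 1 again. With probability at least $c-2\varepsilon'$, the previous event holds and we obtain $W_2\supset W_1$ with overlap within $\varepsilon'$ of $\mathrm{Fix}(\delta')$.

As $\varepsilon'\to0$, every limit point $(Q,Q')$ of such pairs $(Q(W_1),Q(W_2))$ has $Q\in\mathcal F$, $Q'\in\mathrm{Fix}(\delta')$ and $Q'\succeq Q$. By monotonicity,

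$$Q'=F_{\delta'}^j(Q')\succeq F_{\delta'}^j(Q)\longrightarrow Q_{\rm top}(\delta').$$

Hence $Q'=Q_{\rm top}(\delta')$. By compactness, the claim holds once $\varepsilon'$ is small enough. $\square$

## Appendix A. Implementation Details

We count real arithmetic operations, comparisons, uniform random draws, and draws from $\mathsf D$ and $\nu$. Symmetric eigendecomposition is a primitive of polynomial cost. For the examples in Section 1.1, $\nu$ can be taken to be standard Gaussian or uniform on the labels. Oracles are defined on every input: a polynomial-time estimator can be stopped at its time bound and made to return $\{0\}$ when its output is invalid.

The matrices $\mathbb E_\lambda P_U$ and $\mathbb E_\lambda P_{U'}$ are estimated by averaging over runs. For the gradient matrix, draw independent $\xi,\xi'$ and a common $o$. Let $a,a'$ be the values of $[\sqrt p\,P_Ue_k]_\Lambda$ in independent runs at $(\xi,o)$ and $(\xi',o)$. Then

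$$\big(\mathbb E_oG_K(\bar a_k(\cdot,o))\big)_{ij}=\sum_{|I|<K,\ i,j\notin I}\mathbb E\big[(a^\top a')\,\xi^{I\cup\{i\}}(\xi')^{I\cup\{j\}}\big].$$

There are $p^{O(K)}$ terms, each with second moment at most $\Lambda^4$. So $p^{O(K)}$ runs suffice to make the total error vanish.

We symmetrize each estimate and project it onto the convex set of positive semidefinite matrices with trace at most $d+K\Lambda^2$. By (4), this set contains the true matrix, so the projection does not increase the error. For fixed $d,\Lambda,\alpha$, we obtain

$$\mathbb E\|\widehat G_k-G_k\|+\mathbb E\|\widehat G_k'-G_k'\|\to0, \tag{18}$$

uniformly over oracles, sites and $D_{-k}$. The same method applies to the predictor in Lemma 8(a), with $a,a'$ the indicator vectors of its predictions.
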